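\documentclass[a4paper]{amsart}
\usepackage{amssymb}
\usepackage{enumitem}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\MM}{\mathcal{M}}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\CC}{\mathcal{C}}
\newcommand{\DD}{\mathcal{D}}
\newcommand{\dd}{\,\mathrm{d}}
\newcommand{\scl}[2]{\langle #1,#2\rangle}
\newcommand{\supp}{\operatorname{supp}}
\newcommand{\dimH}{\dim_{\mathrm H}}
\renewcommand{\geq}{\geqslant}
\renewcommand{\leq}{\leqslant}

\title[The fractal dimension of optimisers]{Nonnegative least squares for linear inverse problems: the fractal dimension of optimisers}
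\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how singular the nonnegative least-squares solution of a linear inverse problem in $\R^p$ becomes in the limit of a continuum of detectors. The operator is smoothing of order $s$, the noise is Gaussian, and its back-projection has regularity $\alpha>0$. The outcome is governed by the single number $\gamma=2s-\alpha$, whatever the noise level. If $\gamma>p$, the optimiser is almost surely a finite sum of Dirac masses. If $0\leq\gamma\leq p$ and $\alpha\leq2$, it is singular and has exact dimension $p-\gamma$ inside the domain. For $s\leq1$ the classification is complete, since $\gamma<0$ then leads to a locally square-integrable density. No analyticity is assumed. In planar X-ray tomography, with noise that is independent between views and exponentially correlated along the detector, the reconstruction has dimension $3/2$. We also obtain the dimension of the contact set in classical and fractional obstacle problems with a fractional Brownian obstacle.
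\end{abstract}

\maketitle

\section{Introduction}

Many imaging problems consist in recovering a nonnegative image $\mu$, defined on a compact set $K\subset\R^p$, from a noisy version $y$ of $A\mu$, where $A$ is linear. The simplest reconstruction which respects the sign of the unknown solves
\begin{equation}\label{opt_int}
\min_{\mu\geq0}\quad\tfrac12\|A\mu-y\|^2 .
\end{equation}
Solutions of this problem, and of its Poisson counterpart, tend to put their mass on a few very bright pixels. This is known as the night-sky effect.

Pouchol and Verdier~\cite{PV1,PV2} explained the effect by letting $\mu$ range over Radon measures. They work with finitely many detectors, $(A\mu)_i=\int a_i\dd\mu$, and with general divergences. They prove that every nonzero optimiser is singular when $y$ lies outside the cone $\{A\mu:\mu\geq0\}$, provided that the $a_i$ are analytic and linearly independent. For a class of divergences which excludes the Euclidean one, piecewise versions of these assumptions suffice. Analyticity is also behind the recent bounds on the number of atoms of maximum likelihood estimators for Gaussian mixtures~\cite{HSW}. Representer theorems~\cite{Boyer} dispense with it, but they describe only some of the optimisers, and their bound on the number of atoms grows with the number of detectors.

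These results do not tell us what the image looks like when the detectors are numerous, because any measure is a weak limit of singular ones. The spikes might average out to a function, they might remain isolated, or they might cluster. The aim of this article is to decide between these possibilities. We use the following notion.

\begin{definition}\label{def:dim}
A nonnegative measure $\mu$ has \emph{exact dimension} $d$ in an open set $\Omega$ if
\[
\lim_{r\to0}\frac{\log\mu(B(x,r))}{\log r}=d\qquad\text{for $\mu$-almost every }x\in\Omega .
\]
\end{definition}

We take a continuum of detectors. Informally, our assumptions are that
\begin{itemize}
\item[(A)] the operator $A$ is elliptic and smoothing of order $s>0$, and $A^*A$ has a nonnegative kernel;
\item[(N)] the noise $\xi$ is Gaussian, and its back-projection $A^*\xi$ has regularity exactly $\alpha>0$.
\end{itemize}
We set
\[
\gamma:=2s-\alpha .
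\]
Heuristically, an unconstrained inversion at resolution $r$ contains noise of amplitude $r^{-\gamma}$. Our main result reads as follows; Theorem~\ref{main} is the precise version.

\begin{theorem}\label{thm1}
Under \textup{(A)} and \textup{(N)}, the optimiser $\mu^\star$ of~\eqref{opt_int} almost surely has the following properties.
\begin{itemize}
\item If $\gamma>p$, it is a finite sum of Dirac masses.
\item If $0\leq\gamma\leq p$ and $\alpha\leq2$, its support is Lebesgue-null, and it has exact dimension $p-\gamma$ in the interior of $K$.
\item If $\gamma<0$ and $s\leq1$, it has a locally square-integrable density in the interior of $K$.
\end{itemize}
The true image may be any bounded function in the first two cases, and any smooth function in the third.
\end{theorem}

For $s\leq1$, these cases are exhaustive. This range contains the X-ray transform in every dimension, the three-dimensional Radon transform, and numerical differentiation. For general $s$, the condition $\alpha\leq2$ cannot be removed (Remark~\ref{sharp}).

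Singularity is thus decided by the roughness of the noise and not by its size. Moreover, a whole range of fractal reconstructions lies between functions and Dirac masses. X-ray tomography with $0<\alpha<1$ falls in that range: the dimension is $p-1+\alpha$, and the largest interior average of the reconstruction over a ball of radius $r$ is $r^{\alpha-1+o(1)}$ (Corollary~\ref{xray}).

One fractal instance of Theorem~\ref{thm1} is known under another name. When $A$ is integration on an interval and $\xi$ is a fractional Brownian motion, $\mu^\star$ lives on the regular Lagrangian points of the inviscid Burgers equation. Their dimension was computed by Sinai~\cite{Sinai} in the Brownian case. The general formula was conjectured in 1992~\cite{SAF,Sinai} and proved by Molchan~\cite{Molchan} in 2017, using persistence probabilities; the lower bound is due to Handa~\cite{Handa}. We recover it by a method that does not rely on the order of the real line. For white noise, the finite-dimensional character of constrained likelihood estimators goes back to Tsirelson~\cite{Tsirelson}, and we claim no novelty for that special case. Finally, the recent preprint~\cite{Xray} recasts~\eqref{opt_int} for the X-ray transform in terms of Riesz energies and a fractional obstacle problem. We are not aware of an earlier determination of the dimension for any operator with $p\geq2$.

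The proof rests on the following mechanism. If we add to the data the signal of a nonnegative measure carried by the support of $\mu^\star$, the optimiser reproduces this measure exactly. A large support therefore makes $\mu^\star$ very sensitive to the data. On the other hand, Gaussian integration by parts bounds the total sensitivity at each scale in terms of the mass of $\mu^\star$, because $\mu^\star$ is nonnegative. This is a scale-by-scale form of the degrees-of-freedom computation of Meyer and Woodroofe~\cite{MW}. The role of the contact set in derivatives of projections goes back to Mignot~\cite{Mignot}. The matching lower bound is deterministic and uses difference quotients in the manner of Savar\'e~\cite{Savare}.

We treat only the Euclidean divergence. Also, the condition $\alpha>0$ rules out white noise when $s\leq p/2$, as its back-projection is then not a function.

\subsection*{Outline of the paper}
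Section~\ref{sec2} contains the assumptions on the operator and on the noise. In Section~\ref{sec3}, we relate the continuum problem to problems with finitely many detectors, and we prove Theorem~\ref{thm1}. Section~\ref{sec4} verifies the assumptions for integration, obstacle problems and X-ray tomography. Two auxiliary lemmas are proved in Appendix~\ref{appA}.

\section{Inverse Problem Setup}\label{sec2}

\subsection{Linear inverse problem}
Throughout, $\Omega\subset\R^p$ is a non-empty bounded Lipschitz open set, $p\geq1$, and $K=\overline\Omega$. Constants implied by $\lesssim$, $\asymp$ and $O(\cdot)$ never depend on the scale or the location. In arguments carried out for one realisation of the noise, they may depend on that realisation.

\subsubsection{Measure-theoretic background}
We write $\MM$ for the signed Radon measures on $K$, and $\MM_+$ for the nonnegative ones. The pairing of a measure or distribution with a function is $\scl{u}{h}$. The Lebesgue measure of a set $E$ is $|E|$, and its Hausdorff dimension is $\dimH E$. The space $\CC^\eta(\Omega)$ is the local H\"older class of order $\eta>0$, with the usual meaning for integer $\eta$.

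The norm of $H^r(\R^p)$ is denoted $\|\cdot\|_r$, and $\langle\omega\rangle:=(1+|\omega|^2)^{1/2}$. For distributions $u$ supported in a fixed compact set and any $r\in\R$, testing against a cut-off exponential gives
\begin{equation}\label{low}
|\hat u(\omega)|+|\nabla\hat u(\omega)|\lesssim\|u\|_r,\qquad|\omega|\leq1 .
\end{equation}
Consequently,
\begin{equation}\label{hom}
\int|\omega|^{-b}\langle\omega\rangle^{2r+b}|\hat u(\omega)|^2\dd\omega\asymp\|u\|_r^2,\qquad0\leq b<p .
\end{equation}
In particular, for $\nu\in\MM_+$ and $0<t<p$, the Fourier formula for Riesz energies~\cite[Chapter~12]{Mattila} yields
\begin{equation}\label{energy}
I_t(\nu):=\iint|x-z|^{-t}\dd\nu(x)\dd\nu(z)\asymp\|\nu\|_{(t-p)/2}^2 .
\end{equation}
We shall also use Frostman's lemma~\cite[Chapter~8]{Mattila}: a compact set of Hausdorff dimension greater than $t$ supports a nonzero $\nu\geq0$ with $\nu(B(x,r))\leq r^t$ for all $x$ and $r$.

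\subsubsection{Operator}
Fix $s>0$, and let
\[
\HH:=\{u\in H^{-s}(\R^p):\supp u\subset K\},\qquad\HH_+:=\HH\cap\MM_+ .
\]
The operator $A$ maps $\HH$ linearly into a real Hilbert space $Y$. We put $(u,v)_A:=\langle Au,Av\rangle_Y$ and $\|u\|_A:=\|Au\|_Y$, and we assume that
\begin{equation}\label{A}\tag{A}
\|u\|_A\asymp\|u\|_{-s},\qquad(u,v)_A=\scl{v}{Nu},\qquad u,v\in\HH .
\end{equation}
Here $N$ is a pseudodifferential operator on $\R^p$ with symbol in $S^{-2s}_{1,0}$, whose kernel $k(x,z)$ is nonnegative for distinct $x,z\in K$.

The kernel is continuous off the diagonal, and everywhere if $2s>p$. When $2s\leq p$, we set $k(x,x):=0$. The \emph{potential} of $\mu\in\HH_+$ is
\[
U_\mu(x):=\int k(x,z)\dd\mu(z),\qquad x\in K .
\]

\begin{lemma}\label{potential}
Let $\mu,\nu\in\HH_+$. Then $\mu(K)\lesssim\|\mu\|_A$, and every restriction of $\mu$ to a Borel set belongs to $\HH_+$. The function $U_\mu$ is lower semicontinuous, and $(\mu,\nu)_A=\int U_\mu\dd\nu$.
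\end{lemma}

The proof is given in Appendix~\ref{appA}.

After expanding the square and dropping $\frac12\|y\|^2$, problem~\eqref{opt_int} involves the data only through the back-projection $X=A^*y$. For $X\in\CC(K)$, we therefore study
\begin{equation}\label{opt}
\min_{\mu\in\HH_+}\;\ell(\mu),\qquad\ell(\mu):=\tfrac12\|\mu\|_A^2-\scl{\mu}{X}.
\end{equation}
This is equivalent to~\eqref{opt_int} if $y\in Y$. It is also the usual meaning of least squares when the noise is too rough to lie in $Y$.

\subsection{The noise model}
For data $y=Af+\xi$, we have
\[
X=X_0+W,\qquad X_0=Nf,\quad W=A^*\xi .
\]
We assume that $W$ is a centred Gaussian random element of $\CC(K)$ and that, for some $\alpha>0$,
\begin{equation}\label{N}\tag{N}
\E\scl{u}{W}^2\asymp\|u\|_{-\alpha-p/2}^2,\qquad u\in\MM .
\end{equation}
Stationarity is not required, and multiplying the noise by a positive constant does not affect~\eqref{N}. White noise on $Y$ satisfies it with $\alpha=s-p/2$, provided that $s>p/2$.

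We allow $X_0$ to be any deterministic function such that
\begin{equation}\label{reg}\tag{R}
X_0\in\CC(K)\cap\CC^\eta(\Omega)\qquad\text{for all }0<\eta<\alpha .
\end{equation}
By the mapping properties of pseudodifferential operators~\cite[Chapter~VI]{Stein}, $X_0=Nf$ satisfies~\eqref{reg} for every $f\in L^\infty(K)$ if $\gamma\geq0$. It does so for every $\gamma$ if $f$ is also smooth in $\Omega$.

The two inequalities in~\eqref{N} have the following consequences, proved in Appendix~\ref{appA}.

\begin{lemma}\label{noise}
Under~\eqref{N}, the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item Almost surely, $W\in\CC^\eta(\Omega)$ for all $0<\eta<\alpha$.
\item There is a linear map $h\mapsto g_h$ from $\CC_c^\infty(\R^p)$ to centred Gaussian variables, with $\E g_h^2\lesssim\|h\|_{\alpha+p/2}^2$, such that
\begin{equation}\label{CM}
\E\,\Psi(X+h)=\E\Big[\Psi(X)\exp\big(g_h-\tfrac12\E g_h^2\big)\Big]
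\end{equation}
for every Borel function $\Psi$ on $\CC(K)$ of at most linear growth.
\end{enumerate}
\end{lemma}

We recall that $\|X\|_\infty$ has moments of all orders, by Fernique's theorem. Also, the maximum modulus of $n\geq2$ centred Gaussian variables of variance at most $1$ has $L^4$ norm $O(\sqrt{\log n})$, whatever their correlations.

\section{Optimisation problem}\label{sec3}

\subsection{Well-posedness and finitely many detectors}
We need to perturb~\eqref{opt} in directions which are not continuous functions. For $X\in\CC(K)$ and $v\in\HH$, we thus consider the minimisation of $\ell(\mu)-(v,\mu)_A$ over $\HH_+$. This amounts to adding $Av$ to the data.

\begin{lemma}\label{exist}
This problem has a unique solution $M(X,v)$. It is the only $\mu\in\HH_+$ such that
\begin{equation}\label{kkt}
(\mu-v,\nu)_A\geq\scl{\nu}{X}\quad\text{for all }\nu\in\HH_+,\qquad\text{with equality for }\nu=\mu .
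\end{equation}
The map $M$ is continuous and $\|M(X,v)\|_A\lesssim\|X\|_\infty+\|v\|_A$. If $\mu=M(X,v)$ and $\mu'=M(X',v')$, then
\begin{equation}\label{firm}
\|\mu-\mu'\|_A^2\leq(v-v',\mu-\mu')_A+\scl{\mu-\mu'}{X-X'} .
\end{equation}
\end{lemma}

\begin{proof}
Since $\mu(K)\lesssim\|\mu\|_A$, a minimising sequence is bounded both in $\HH$ and in mass. A subsequence converges weakly in $\HH$ and weakly-$*$ in $\MM$ to the same element of $\HH_+$, which is a minimiser. It is unique by strict convexity, and~\eqref{kkt} is the optimality condition on a convex cone.

The equality in~\eqref{kkt} gives the bound on $\|M(X,v)\|_A$. Adding the conditions for $\mu$ and $\mu'$ gives~\eqref{firm}. Continuity follows, because the masses are locally bounded in $(X,v)$.
\end{proof}

From now on, $\mu^\star:=M(X,0)$. The next result shows that $\mu^\star$ is the limit of optimisers of the kind studied in~\cite{PV2}. We set $\|\mu\|_A=+\infty$ for $\mu\in\MM_+\setminus\HH_+$.

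\begin{proposition}\label{finite}
Let $A_m\colon\MM\to\R^{n_m}$ be linear and weak-$*$ continuous, and let $y_m\in\R^{n_m}$. Assume that $|A_m\mu|$ increases to $\|\mu\|_A$ for every $\mu\in\MM_+$, and that $A_m^*y_m\to X$ uniformly. If $\mu_m$ minimises $|A_m\mu-y_m|$ over $\MM_+$, then $\mu_m\to\mu^\star$ weakly-$*$.
\end{proposition}

\begin{proof}
Choose $c>0$ such that $\|\mu\|_A>c$ for all probability measures $\mu$. The increasing open sets $\{|A_m\mu|>c\}$ cover the compact set of probability measures. Hence $|A_m\mu|\geq c\mu(K)$ on $\MM_+$ for large $m$.

Let $\ell_m(\mu):=\frac12|A_m\mu|^2-\scl{\mu}{A_m^*y_m}$. Since $\ell_m(\mu_m)\leq0$, the masses $\mu_m(K)$ are bounded. For a cluster point $\mu$ and any fixed $i$,
\[
\tfrac12|A_i\mu|^2-\scl{\mu}{X}\leq\limsup_m\ell_m(\mu_m)\leq\lim_m\ell_m(\mu^\star)=\ell(\mu^\star).
\]
Letting $i\to\infty$ shows that $\mu\in\HH_+$ and $\mu=\mu^\star$.
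\end{proof}

\subsection{Optimality conditions}
The \emph{contact set} is
\[
Z:=\{x\in K:U_{\mu^\star}(x)\leq X(x)\}.
\]
It is compact by Lemma~\ref{potential}. We let $T$ be the linear span of the measures in $\HH_+$ that are supported in $Z$.

\begin{proposition}\label{contact}
We have $\supp\mu^\star\subset Z$. If $\nu\in\HH_+$ is supported in $Z$, then
\begin{equation}\label{reproduce}
M(X,\nu)=\mu^\star+\nu .
\end{equation}
\end{proposition}

\begin{proof}
Testing~\eqref{kkt} with restrictions of $\mu^\star$ shows that $U_{\mu^\star}\geq X$ holds $\mu^\star$-almost everywhere. The equality in~\eqref{kkt} then forces $U_{\mu^\star}=X$, $\mu^\star$-almost everywhere. As $Z$ is closed, it contains $\supp\mu^\star$.

For $\nu$ as in the statement, $(\mu^\star,\nu)_A\leq\scl{\nu}{X}$ by the definition of $Z$, and the reverse inequality is~\eqref{kkt}. Therefore $\mu^\star+\nu$ satisfies~\eqref{kkt} with $v=\nu$.
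\end{proof}

\subsection{Sensitivity to the noise}
For $h\in\CC_c^\infty(\R^p)$, define $h^\flat\in\HH$ by $(h^\flat,u)_A=\scl{u}{h}$ for all $u\in\HH$. Then $M(X+h,0)=M(X,h^\flat)$. The vectors $h^\flat$ are dense in $\HH$, since only the zero distribution is orthogonal to all of them.

\begin{lemma}\label{jacobian}
Almost surely, there is a bounded linear operator $J$ on $\HH$ such that
\[
Jv=\lim_{\tau\to0}\frac{M(X,\tau v)-\mu^\star}{\tau}\qquad\text{for all }v\in\HH .
\]
It satisfies
\begin{equation}\label{Jlower}
(v,\nu)_A^2\leq(v,Jv)_A\,\|\nu\|_A^2\qquad\text{for all }v\in\HH,\ \nu\in T .
\end{equation}
\end{lemma}

\begin{proof}
The existence of $J$ follows the classical proof of the infinite-dimensional Rademacher theorem. Choose $h_1,h_2,\ldots$ such that the $h_i^\flat$ span a dense subspace. For every $X\in\CC(K)$ and every $n$, the map
\[
\R^n\ni\tau\longmapsto M\Big(X+\sum_{i\leq n}\tau_ih_i,\,0\Big)\in\HH
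\]
is Lipschitz by~\eqref{firm}. A Lipschitz map from $\R^n$ to a Hilbert space is differentiable almost everywhere~\cite[Chapter~6]{BL}.

Let $B_n\subset\CC(K)$ be the set of those $X$ for which this map is not differentiable at $0$. It is a Borel set because $M$ is continuous. By Fubini's theorem, $\mathbb P(X+\sum\tau_ih_i\in B_n)=0$ for some $\tau$. By~\eqref{CM}, it follows that $\mathbb P(X\in B_n)=0$.

Outside $\bigcup_nB_n$, the maps $v\mapsto(M(X,\tau v)-\mu^\star)/\tau$ converge on a dense subspace to a linear map. They are $1$-Lipschitz by~\eqref{firm}, so they converge everywhere to a bounded linear map $J$.

Passing to the limit in~\eqref{firm} gives $\|Jv\|_A^2\leq(v,Jv)_A$, that is,
\[
(v-Jv,Jv)_A\geq0 .
\]
By~\eqref{reproduce} and linearity, $J\nu=\nu$ for $\nu\in T$. Replacing $v$ by $v+\tau\nu$ thus gives $(v-Jv,Jv+\tau\nu)_A\geq0$ for every $\tau\in\R$. Hence $(v,\nu)_A=(Jv,\nu)_A$, and
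\[
(v,\nu)_A^2\leq\|Jv\|_A^2\|\nu\|_A^2\leq(v,Jv)_A\|\nu\|_A^2 .\qedhere
\]
\end{proof}

We now localise. For $j\geq1$, let $\DD_j$ be the family of dyadic cubes $Q=2^{-j}(q+[0,1)^p)$, $q\in\mathbb Z^p$, which meet $K$. Fix $\psi\in\CC_c^\infty((-1,2)^p)$ with $0\leq\psi\leq1$ and $\psi=1$ on $[0,1]^p$. Set
\[
h_Q(x):=\psi(2^jx-q),\qquad\rho_j:=2\sqrt p\,2^{-j}.
\]
Then $\sum_{Q\in\DD_j}h_Q\leq3^p$, and $\|h_Q\|_r\lesssim2^{j(r-p/2)}$ for $r\geq0$. If $x\in Q$ and $|z-x|\geq\rho_j$, then $h_Q(x)=1$ and $h_Q(z)=0$.

We write $g_Q:=g_{h_Q}$, so that $\E g_Q^2\lesssim2^{2j\alpha}$. The \emph{sensitivity} of the optimiser on $Q$ is
\[
e_Q:=(h_Q^\flat,Jh_Q^\flat)_A\geq0 .
\]
By~\eqref{Jlower},
\begin{equation}\label{test}
\scl{\nu}{h_Q}^2\leq e_Q\|\nu\|_A^2\qquad\text{for all }\nu\in T .
\end{equation}
This holds almost surely for all $\nu$ at once, so $\nu$ may be chosen after seeing the noise. The following estimate limits the total sensitivity at each scale.

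\begin{proposition}\label{budget}
For every cube $Q$,
\begin{equation}\label{stein}
\E\,e_Q=\E\big[g_Q\scl{\mu^\star}{h_Q}\big].
\end{equation}
Almost surely, for every $a>\alpha$,
\begin{equation}\label{total}
\sum_{Q\in\DD_j}e_Q=O(2^{ja}).
\end{equation}
\end{proposition}

\begin{proof}
Apply~\eqref{CM} with $\Psi(X)=\scl{M(X,0)}{h_Q}$ and $h=\tau h_Q$, and differentiate at $\tau=0$. On the left, the difference quotients are bounded by $\|h_Q^\flat\|_A^2$ and converge almost surely to $e_Q$. On the right, $\Psi(X)\in L^2$, and the difference quotients of the exponential converge to $g_Q$ in $L^2$. This proves~\eqref{stein}.

Since $\mu^\star\geq0$ and $\mu^\star(K)\lesssim\|X\|_\infty$, summing over the $O(2^{jp})$ cubes gives
\[
\E\sum_{Q\in\DD_j}e_Q\leq3^p\,\E\Big[\mu^\star(K)\max_{Q\in\DD_j}|g_Q|\Big]\lesssim\sqrt j\,2^{j\alpha}.
\]
Markov's inequality and the Borel--Cantelli lemma yield~\eqref{total} for all rational $a>\alpha$, which suffices.
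\end{proof}

\subsection{Regularity of optimisers}
The next result prevents the optimiser from concentrating too much. It involves no randomness.

\begin{proposition}\label{sobolev}
Let $X\in\CC(K)\cap\CC^\eta(\Omega)$ with $0<\eta\leq2$, and let $\zeta\in\CC_c^\infty(\Omega)$. Then $\zeta\mu^\star\in H^r$ for all $r<-s+\eta/2$. If $\eta=2$, then $\zeta\mu^\star\in H^{1-s}$.
\end{proposition}

\begin{proof}
Choose $\chi\in\CC_c^\infty(\Omega)$ equal to $1$ near $\supp\zeta$, and a coordinate vector $\mathbf e_i$. The flow $\Phi_\tau$ of the vector field $\chi\mathbf e_i$ preserves $K$. Let $u_\tau$ denote the push-forward of $u$ by $\Phi_\tau$. This operation preserves $\HH_+$, and is bounded on $H^{-s}$ uniformly for $|\tau|\leq1$.

For $u\in\CC_c^\infty(\R^p)$, we have $\partial_\tau u_\tau=-\partial_i(\chi u_\tau)$. If $P$ is a pseudodifferential operator of order $-2s$, it follows that
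\[
\frac{\mathrm d}{\mathrm d\tau}\scl{u_\tau}{Pu_\tau}=\scl{u_\tau}{P'u_\tau},\qquad P'u:=[\chi\partial_i,P]u-P\big((\partial_i\chi)u\big).
\]
The operator $P'$ again has order $-2s$, so it maps $H^{-s}$ to $H^s$~\cite[Chapter~VI]{Stein}. Applying this twice, starting from $P=N$, we obtain
\[
\big|\scl{u_\tau}{Nu_\tau}+\scl{u_{-\tau}}{Nu_{-\tau}}-2\scl{u}{Nu}\big|\lesssim\tau^2\|u\|_{-s}^2 .
\]
By density, this holds for all $u\in H^{-s}$. Furthermore,
\[
|X\circ\Phi_\tau+X\circ\Phi_{-\tau}-2X|\lesssim|\tau|^\eta\qquad\text{on }K,
\]
because the flow only moves points within a compact subset of $\Omega$.

By~\eqref{kkt}, $\ell(\nu)-\ell(\mu^\star)\geq\frac12\|\nu-\mu^\star\|_A^2$ for every $\nu\in\HH_+$. Therefore
\[
\tfrac12\|\mu^\star_\tau-\mu^\star\|_A^2\leq\ell(\mu^\star_\tau)+\ell(\mu^\star_{-\tau})-2\ell(\mu^\star)\lesssim|\tau|^\eta .
\]
For small $\tau$, the translate of $\zeta\mu^\star$ by $\tau\mathbf e_i$ is $\zeta(\cdot-\tau\mathbf e_i)\mu^\star_\tau$. Its distance to $\zeta\mu^\star$ in $H^{-s}$ is thus $O(|\tau|^{\eta/2}+|\tau|)$. In Fourier terms,
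\[
\int|\mathrm e^{\mathrm i\tau\omega_i}-1|^2\langle\omega\rangle^{-2s}\big|\widehat{\zeta\mu^\star}(\omega)\big|^2\dd\omega\lesssim|\tau|^\eta .
\]
For $0<b<\eta/2$, multiply by $\tau^{-1-2b}$, integrate over small $\tau>0$, and sum over $i$. This gives $\zeta\mu^\star\in H^{b-s}$. If $\eta=2$, divide instead by $\tau^2$ and use Fatou's lemma.
\end{proof}

\subsection{Singularity theorem}
We can now state the main result in full.

\begin{theorem}\label{main}
Assume \eqref{A}, \eqref{N} and \eqref{reg}, and let $\gamma=2s-\alpha$. The following hold almost surely.
\begin{enumerate}[label=\textup{(\roman*)}]
\item If $\gamma>p$, then $Z$ is finite. In particular, $\mu^\star$ is a finite sum of Dirac masses.
\item If $0\leq\gamma\leq p$, then $\dimH Z\leq p-\gamma$.
\item If $0\leq\gamma\leq p$ and $\alpha\leq2$, then $\mu^\star$ has exact dimension $p-\gamma$ in $\Omega$. For every open $O\subset\Omega$ with $\mu^\star(O)>0$,
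\[
\dimH(O\cap\supp\mu^\star)=\dimH(O\cap Z)=p-\gamma .
\]
\item If $\gamma=0$ and $s\leq1$, then $|Z|=0$.
\item If $\gamma<0$ and $s\leq1$, then the restriction of $\mu^\star$ to $\Omega$ has a density in $L^2_{\mathrm{loc}}(\Omega)$.
\end{enumerate}
\end{theorem}

\begin{proof}
We work on the event of probability one on which~\eqref{test} and~\eqref{total} hold, and $X\in\CC^\eta(\Omega)$ for all $\eta<\alpha$. Throughout, $a>\alpha$.

\smallskip
\emph{Step 1: statement \textup{(ii)} when $2s\leq p$.} Note that $\gamma<p$ in this case. Let $p-2s<\kappa<t<p$. We claim that if $\nu\in\MM_+$ is supported in $Z$ and $\nu(B(x,r))\leq Cr^t$ for all $x$ and $r$, then
\begin{equation}\label{moment}
\sum_{Q\in\DD_j}\nu(Q)^{\kappa/t}=O(2^{ja}).
\end{equation}
Indeed, for every $x$,
\[
\int_Q|x-z|^{-\kappa}\dd\nu(z)\leq\kappa\int_0^\infty\min\{Cr^t,\nu(Q)\}\,r^{-\kappa-1}\dd r\lesssim\nu(Q)^{1-\kappa/t}.
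\]
Since $(\kappa-p)/2>-s$, it follows from~\eqref{energy} that $\nu_{|Q}\in T$ and
\[
\|\nu_{|Q}\|_A^2\lesssim I_\kappa(\nu_{|Q})\lesssim\nu(Q)^{2-\kappa/t}.
\]
Now $\scl{\nu_{|Q}}{h_Q}=\nu(Q)$, so~\eqref{test} gives $\nu(Q)^{\kappa/t}\lesssim e_Q$. The claim follows from~\eqref{total}.

Suppose that $p-\gamma<t<\dimH Z$. As $p-\gamma=(p-2s)+\alpha$, we can choose $\kappa$ and $a$ with $\kappa+a<t$. Frostman's lemma provides a nonzero $\nu$ to which~\eqref{moment} applies. But then
\[
\nu(K)\leq\max_{Q\in\DD_j}\nu(Q)^{1-\kappa/t}\sum_{Q\in\DD_j}\nu(Q)^{\kappa/t}=O\big(2^{j(\kappa+a-t)}\big)\longrightarrow0,
\]
a contradiction.

\smallskip
\emph{Step 2: statements \textup{(i)} and \textup{(ii)} when $2s>p$.} Now $T$ contains the Dirac masses at all points of $Z$. Fix a non-integer $\theta\in(0,s-p/2)$, so that $H^s$ embeds in the H\"older space of order $\theta$. Call $Q\in\DD_j$ \emph{heavy} if $e_Q\geq c\,2^{2j\theta}$, where $c>0$ is a sufficiently small constant. By~\eqref{total},
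\begin{equation}\label{heavy}
\#\{Q\in\DD_j:Q\text{ is heavy}\}=O\big(2^{j(a-2\theta)}\big).
\end{equation}

We claim that every accumulation point $x$ of $Z$ lies within $4\rho_j$ of a heavy cube of $\DD_j$, for infinitely many $j$. Let $L$ be the dimension of the space of polynomials of degree at most $\lfloor\theta\rfloor$. Pick $x_0,\ldots,x_L\in Z$, as close to $x$ as we wish, such that the distances $r_i:=|x_i-x|$ satisfy $0<r_{i+1}\leq r_i/2$. By a dimension count, there are coefficients $b_i$ and an index $l$ with $b_l=\max_i|b_i|=1$, such that
\[
\nu:=\sum_{i=0}^Lb_ir_i^{-\theta}\delta_{x_i}\in T
\]
annihilates these polynomials. Taylor's formula at $x$ gives $|\scl{\nu}{\varphi}|\lesssim\|\varphi\|_s$ for all $\varphi\in H^s$. Thus $\|\nu\|_A\lesssim1$.

The other points $x_i$ are at distance at least $r_l/2$ from $x_l$. Choose $j$ with $\rho_j\leq r_l/2<2\rho_j$, and let $Q\in\DD_j$ contain $x_l$. Then $\scl{\nu}{h_Q}=r_l^{-\theta}\asymp2^{j\theta}$. By~\eqref{test}, $Q$ is heavy, which proves the claim.

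If $\gamma>p$, then $\alpha<2s-p$ and we may choose $a<2\theta$. By~\eqref{heavy}, there are no heavy cubes for large $j$. The compact set $Z$ then has no accumulation point, which proves (i).

If $\gamma\leq p$, the claim shows that, for every $j_0$, the accumulation points are covered by the $4\rho_j$-neighbourhoods of the heavy cubes of levels $j\geq j_0$. By~\eqref{heavy}, they form a set of Hausdorff dimension at most $a-2\theta$. The isolated points of $Z$ are countable, and $a-2\theta$ can be made arbitrarily close to $p-\gamma$. This proves (ii).

\smallskip
\emph{Step 3: the lower bound in \textup{(iii)}.} There is nothing to prove if $\gamma=p$. Otherwise, let $0<t<p-\gamma$, so that $(t-p)/2<-s+\alpha/2$. Since $\alpha\leq2$, Proposition~\ref{sobolev} and~\eqref{energy} give $I_t(\zeta\mu^\star)<\infty$ for every nonnegative $\zeta\in\CC_c^\infty(\Omega)$. Hence $\int|x-z|^{-t}\dd\mu^\star(z)<\infty$ for $\mu^\star$-almost every $x\in\Omega$. Each such $x$ belongs to one of the sets
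\[
E_n:=\{x\in K:\mu^\star(B(x,r))\leq nr^t\text{ for all }r>0\},\qquad n\geq1 .
\]
Letting $t\uparrow p-\gamma$, we see that the lower limit in Definition~\ref{def:dim} is at least $p-\gamma$.

A set carrying a nonzero measure of finite $t$-energy has Hausdorff dimension at least $t$. Taking $\zeta$ supported in $O$ and using (ii), we obtain the statement about $O$.

\smallskip
\emph{Step 4: the upper bound in \textup{(iii)}.} Let $d>p-\gamma$. It suffices to show that, for $\mu^\star$-almost every $x\in\Omega$ and all large $j$, the cube of $\DD_j$ containing $x$ has mass at least $2^{-jd}$.

Suppose first that $2s\leq p$. As $a\downarrow\alpha$, $\kappa\downarrow p-2s$ and $t\uparrow p-\gamma$, the ratio $at/(t-\kappa)$ tends to $p-\gamma$. We fix these parameters so that it is less than $d$. The restriction $\nu$ of $\mu^\star$ to $E_n$ satisfies $\nu(B(x,r))\lesssim r^t$ for all $x$. By~\eqref{moment},
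\[
\sum_{Q\in\DD_j,\ \nu(Q)<2^{-jd}}\nu(Q)=O\big(2^{j(a-d(1-\kappa/t))}\big).
\]
This is summable in $j$. The Borel--Cantelli lemma, applied for each $n$, gives the conclusion.

Suppose now that $2s>p$. Since $2s-p\leq\alpha\leq2$, the exponent $\theta$ of Step~2 is less than $1$. Hence $\|\delta_x-\delta_z\|_A\lesssim|x-z|^\theta$. Choose increasing sets $Z_j\subset Z$, with $Z_j$ maximal among the subsets whose points are at mutual distance at least $\rho_j$.

If $x\in Z_j\setminus Z_{j-1}$, there is $z\in Z_{j-1}$ with $\rho_j\leq|x-z|<2\rho_j$. Applying~\eqref{test} to $\delta_x-\delta_z$ shows that the cube of $\DD_j$ containing $x$ is heavy. Distinct points of $Z_j$ lie in distinct cubes, and $a-2\theta>0$. Summing~\eqref{heavy} therefore gives $\#Z_j=O(2^{j(a-2\theta)})$, and $Z$ meets $O(2^{j(a-2\theta)})$ cubes of $\DD_j$.

Choose $a$ and $\theta$ with $a-2\theta<d$. The total mass of the cubes with $\mu^\star(Q)<2^{-jd}$ is then summable in $j$, and we conclude as before.

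\smallskip
\emph{Step 5: statement \textup{(iv)}.} Here $\alpha=2s\leq2$. The estimate~\eqref{total} is no longer sufficient, and we average over scales. Since $|\partial K|=0$, it is enough to prove that $|Z\cap K'|=0$ almost surely for each compact $K'\subset\Omega$.

Let $\DD_j'$ consist of the cubes of $\DD_j$ which meet $K'$. Choose $j_0$ such that the corresponding functions $h_Q$, $j\geq j_0$, are all supported in one compact set $K''\subset\Omega$. Put
\[
\Sigma_n:=\frac1n\sum_{j=j_0}^n2^{-j\alpha}\sum_{Q\in\DD_j'}e_Q,\qquad S_n:=\sum_{j=j_0}^n2^{-j\alpha}\sum_{Q\in\DD_j'}g_Qh_Q .
\]

We first bound $\Sigma_n$ from below. Let $w_j:=3\cdot2^{-j}\mathbf e_1$ and $V_Q:=Q\cap Z\cap(Z-w_j)$. The function $\nu:=\mathbf 1_{V_Q}-\mathbf 1_{V_Q+w_j}$ belongs to $T$, and $\scl{\nu}{h_Q}=|V_Q|$. As $s\leq1$, we have $|1-\mathrm e^{\mathrm i\omega\cdot w_j}|\leq2|\omega|^s|w_j|^s$, so that $\|\nu\|_A^2\lesssim2^{-j\alpha}|V_Q|$. By~\eqref{test},
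\[
2^{-j\alpha}\sum_{Q\in\DD_j'}e_Q\gtrsim|K'\cap Z\cap(Z-w_j)|\longrightarrow|K'\cap Z| .
\]
Thus $\liminf\Sigma_n\gtrsim|K'\cap Z|$. By Fatou's lemma and~\eqref{stein}, it remains to prove that
\begin{equation}\label{goal}
\E\,\Sigma_n=\E\scl{\mu^\star}{S_n/n}\longrightarrow0 .
\end{equation}

Let $\sigma:=\alpha+p/2$. For fixed $x$, we have $S_n(x)=g_\varphi$, where
\[
\varphi=\sum_{j=j_0}^n\varphi_j,\qquad\varphi_j:=2^{-j\alpha}\sum_{Q\in\DD_j'}h_Q(x)h_Q .
\]
At most $3^p$ terms of $\varphi_j$ are nonzero, so $\|\varphi_j\|_r\lesssim2^{j(r-\sigma)}$ for $r\geq0$. For $i\leq j$, the $H^\sigma$ inner product of $\varphi_i$ and $\varphi_j$ is bounded in modulus by $\|\varphi_i\|_{2\sigma}\|\varphi_j\|_0\lesssim2^{-(j-i)\sigma}$. Hence
\[
\E\,S_n(x)^2\lesssim n .
\]
Moreover, $\|\nabla S_n\|_\infty\lesssim2^n\max_{j,Q}2^{-j\alpha}|g_Q|$, and this maximum has $L^4$ norm $O(\sqrt n)$. Using a $2^{-n}$-net of $K''$, we deduce that $\|S_n\|_\infty/n$ is bounded in $L^4$.

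Fix $\varepsilon>0$, and let $F_n:=(S_n/n-\varepsilon)_+$. This is a Lipschitz function supported in $K''$. The Gaussian tail bound gives $\E\|F_n\|_0^2\lesssim\mathrm e^{-c'n}$ for some $c'>0$, and the gradient bound gives $\E\|F_n\|_1^2\lesssim4^n$. By interpolation, $\E\|F_n\|_b^2\to0$ for some small $b>0$.

Take $\zeta\in\CC_c^\infty(\Omega)$ equal to $1$ on $K''$. By Proposition~\ref{sobolev}, $\zeta\mu^\star\in H^{-b}$ almost surely. Therefore
\[
0\leq\scl{\mu^\star}{F_n}\lesssim\|\zeta\mu^\star\|_{-b}\|F_n\|_b\longrightarrow0\qquad\text{in probability}.
\]
The variables $\scl{\mu^\star}{F_n}\leq\mu^\star(K)\|S_n\|_\infty/n$ are bounded in $L^2$, so their means tend to $0$ as well. Since $S_n/n\leq\varepsilon+F_n$, we get $\limsup\E\Sigma_n\leq\varepsilon\,\E\mu^\star(K)$. This proves~\eqref{goal}.

\smallskip
\emph{Step 6: statement \textup{(v)}.} Apply Proposition~\ref{sobolev} with $2s<\eta<\min\{\alpha,2\}$ if $s<1$, and with $\eta=2<\alpha$ if $s=1$.
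\end{proof}

\begin{remark}\label{sharp}
For every $\alpha>2$, statement (iii) fails for some operator. Take $2s$ slightly less than $p+\alpha$, so that $0<\gamma<p$ and $2s>p+2$. Let $K$ be a ball centred at $0$, and let $A=(1-\Delta)^{-s/2}$, whose kernel $k$ in~\eqref{A} is of class $\CC^2$. Let $X=W$ be stationary with spectral density $\langle\omega\rangle^{-2\alpha-p}$.

By~\eqref{kkt}, the optimiser associated with $\bar X(x):=k(x,0)-|x|^2$ is $\delta_0$. If $X$ is close to $\bar X$ in $\CC^2(K)$, then $\mu^\star$ is weak-$*$ close to $\delta_0$ by Lemma~\ref{exist}. The nonnegative function $U_{\mu^\star}-X$ is then $\CC^2$-close to $|x|^2$, hence strictly convex, and $\mu^\star$ is a single Dirac mass in $\Omega$. This happens with positive probability, because~\eqref{CM} shows that the law of $W$ has full support in $\CC^2(K)$.
\end{remark}

\section{Operators leading to fractal optimisers}\label{sec4}

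We now check the assumptions in three situations, beginning with a toy example and ending with tomography.

The first two involve the fractional Brownian field $B$ on $\R^p$ with Hurst index $\beta\in(0,1)$. On any compact set not containing $0$, it satisfies~\eqref{N} with $\alpha=\beta$. To see this, let $\tilde u:=u-\hat u(0)\delta_0$. The spectral representation of $B$ and~\eqref{low} give
\begin{equation}\label{fbm}
\E\scl{u}{B}^2=c\int\frac{|\hat u(\omega)-\hat u(0)|^2}{|\omega|^{2\beta+p}}\dd\omega\asymp\|\tilde u\|_{-\beta-p/2}^2\asymp\|u\|_{-\beta-p/2}^2 .
\end{equation}
The last equivalence uses the fact that $u$ is the product of $\tilde u$ with a fixed cut-off function.

\subsection{Integration in dimension $1$}
Let $K=[1,2]$, $Y=L^2(1,3)$ and $A\mu(x)=\mu([1,x])$. Then~\eqref{opt_int} is isotonic regression. If $Au$ is extended by zero, its derivative is $u-\hat u(0)\delta_3$. As above, $\|Au\|_r\asymp\|u\|_{r-1}$ for $r\leq0$. The kernel is
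\[
k(x,z)=3-\tfrac12(x+z)-\tfrac12|x-z| .
\]
After a cut-off, it defines a pseudodifferential operator of order $-2$. Thus~\eqref{A} holds with $s=1$. For $\xi=B$, formula~\eqref{fbm} applied to $Au$ gives~\eqref{N} with $\alpha=\beta+1$. Hence $p-\gamma=\beta$.

\begin{corollary}[Sinai~\cite{Sinai}, Handa~\cite{Handa}, Molchan~\cite{Molchan}]
Let $F(x)=\int_1^x(z+B(z))\dd z$, and let $\underline F$ be its convex minorant on $[1,2]$. Almost surely, $\dimH\{F=\underline F\}=\beta$ unless $\underline F$ is affine.
\end{corollary}

\begin{proof}
For an integer $L$, take $y(x)=L+x+B(x)$ on $[1,2]$ and $y=3L+B$ on $(2,3]$. Condition~\eqref{reg} is clear. Let $w:=L+\underline F'$ on $[1,2)$ and $w:=\int_2^3y$ on $[2,3]$.

On the event $L>2+\sup_{[1,3]}|B|$, the function $w$ is positive and nondecreasing. Hence $w=A\mu$ for some $\mu\in\MM_+$, and
\[
U_\mu(x)-X(x)=\int_x^3(w-y)=F(x)-\underline F(x).
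\]
This is nonnegative and vanishes on $\supp\mu$. Thus $\mu=\mu^\star$ and $Z=\{F=\underline F\}$. Apply Theorem~\ref{main}(iii) for each $L$.
\end{proof}

\subsection{Riesz potentials and obstacle problems}\label{sec:riesz}
Let $0<s\leq1$, $2s<p$, $Y=L^2(\R^p)$ and $A=(-\Delta)^{-s/2}$. The norm equivalence in~\eqref{A} is~\eqref{hom}. The kernel is $k(x,z)=c|x-z|^{2s-p}$, and cutting it off smoothly for large $|x-z|$ produces a Fourier multiplier in $S^{-2s}_{1,0}$. So~\eqref{A} holds.

The potential $U=(-\Delta)^{-s}\mu^\star$ is defined on all of $\R^p$ and vanishes at infinity. By Proposition~\ref{contact}, and by~\eqref{kkt} tested with bounded densities,
\begin{equation}\label{obstacle}
(-\Delta)^sU\geq0,\qquad U\geq X\ \text{a.e.\ on }K,\qquad(-\Delta)^sU=0\ \text{outside }Z .
\end{equation}
This is the obstacle problem with obstacle $X$ on $K$, and $U$ is its finite-energy solution. Theorem~\ref{main} and~\eqref{fbm} give the following.

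\begin{corollary}
Let $0\notin K$, and let the obstacle be the sum of a smooth function and of $B$, with $\beta\leq2s$. Almost surely, the contact set is Lebesgue-null. It has Hausdorff dimension $p-2s+\beta$, unless $(-\Delta)^sU$ vanishes in $\Omega$.
\end{corollary}

For the classical obstacle problem in $\R^3$, the dimension is $1+\beta$.

\subsection{The X-ray transform}
Let $p\geq2$, and define
\[
Au(\vartheta,z)=\int_\R u(z+\tau\vartheta)\dd\tau,\qquad\vartheta\in\mathbb S^{p-1},\ z\in\vartheta^\perp .
\]
We take for $Y$ the $L^2$ space over lines. By the Fourier slice theorem~\cite[Chapter~II]{Natterer}, the Fourier transform of $Au(\vartheta,\cdot)$ is the restriction of $\hat u$ to $\vartheta^\perp$. Hence $\|u\|_A^2=c\int|\omega|^{-1}|\hat u|^2\dd\omega$. We are therefore in the setting of Section~\ref{sec:riesz} with $s=1/2$; see also~\cite{Xray}. Two natural noise models satisfy~\eqref{N}.

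\subsubsection{Independent views}
Let $\xi$ be white in $\vartheta$ and stationary in $z$, with spectral density $\langle\omega\rangle^{-2\beta-(p-1)}$, $\beta>0$. This is the Mat\'ern covariance of smoothness $\beta$ along the detector. By the slice theorem, $W$ is the stationary field with spectral density
\[
c\,|\omega|^{-1}\langle\omega\rangle^{-2\beta-(p-1)} .
\]
It has a continuous version, and~\eqref{hom} gives~\eqref{N} with $\alpha=\beta$. For $p=2$, the exponential covariance $\mathrm e^{-|z-z'|}$ corresponds to $\alpha=1/2$.

\subsubsection{Continuous sinograms}
Let $p=2$, and parametrise the lines by their normal and offset, $(\vartheta,z)\in\mathbb S^1\times\R$. Let $\xi$ be stationary on this cylinder, with spectral density $(1+n^2+\omega^2)^{-\beta-1}$ on $\mathbb Z\times\R$, $\beta>0$. Then $\xi$ is continuous, and~\eqref{opt_int} makes literal sense in $L^2(\mathbb S^1\times[-R,R])$ if $K\subset B(0,R)$.

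We claim that~\eqref{N} holds with $\alpha=\beta+1/2$. Let $c_n(\omega)$ be the Fourier coefficients of $\vartheta\mapsto\hat u(\omega\vartheta)$, so that
\[
\E\scl{u}{W}^2=c\sum_n\int(1+n^2+\omega^2)^{-\beta-1}|c_n(\omega)|^2\dd\omega .
\]
Let $\lambda$ be the measure with density $\langle\omega\rangle^{-2\beta-2}|c_n(\omega)|^2$ on $\mathbb Z\times\R$. By~\eqref{hom}, its mass is comparable to $\|u\|_{-\beta-3/2}^2$, which gives the upper bound in~\eqref{N}. Differentiating $\hat u(\omega\vartheta)$ in the angle, we find
\[
\int n^2\langle\omega\rangle^{-2}\dd\lambda\lesssim\sum_{i=1}^2\|x_iu\|_{-\beta-3/2}^2\lesssim\|u\|_{-\beta-3/2}^2 .
\]
By Chebyshev's inequality, at least half of the mass of $\lambda$ lies in a fixed region $|n|\leq C\langle\omega\rangle$. This gives the lower bound.

In this model, Proposition~\ref{finite} applies whenever $Af$ is continuous. Divide $\mathbb S^1\times[-R,R]$ into $3^m\times3^m$ equal bins. Let $A_m\mu$ and $y_m$ be the integrals of $A\mu$ and $y$ over the bins, divided by the square root of the bin area. The detector functions are continuous because no bin edge lies on $z=0$. Martingale convergence and the slice theorem give $|A_m\mu|\uparrow\|\mu\|_A$. The binned data converge uniformly to $y$, so $A_m^*y_m\to X$ uniformly.

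\subsubsection{Dimension and brightness of the reconstruction}
By~\eqref{kkt}, $\mu^\star\neq0$ exactly when $X$ is positive somewhere on $K$.

\begin{corollary}\label{xray}
Let $A$ be the X-ray transform, let $f\in L^\infty(K)$, and assume~\eqref{N} with $0<\alpha<1$. Almost surely on the event $\mu^\star\neq0$, the measure $\mu^\star$ is carried by $\Omega$ and has exact dimension $p-1+\alpha$, which is also the Hausdorff dimension of its support. Moreover, for every compact $K'\subset\Omega$ with $\mu^\star(K')>0$,
\[
\sup_{x\in K'}\frac{\mu^\star(B(x,r))}{|B(x,r)|}=r^{\alpha-1+o(1)}\qquad\text{as }r\to0 .
\]
\end{corollary}

\begin{proof}
By~\eqref{energy}, $I_{p-1}(\mu^\star)<\infty$. Such a measure does not charge sets of finite $(p-1)$-dimensional Hausdorff measure~\cite[Chapter~8]{Mattila}, so $\mu^\star(\partial K)=0$. The dimensions are given by Theorem~\ref{main}, and so is the lower bound on the supremum.

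For the upper bound, we follow the potential-theoretic method of Caffarelli and Kinderlehrer~\cite{CK}. Let $0<\eta<\alpha$, and let $x\in\supp\mu^\star$ lie in a fixed compact subset of $\Omega$. We have $U(x)\leq X(x)$ and $U\geq0$. Together with~\eqref{obstacle}, this gives
\[
U(x)-U(z)\lesssim\min\{|x-z|^\eta,1\}\qquad\text{for almost every }z\in\R^p .
\]
Integrate against the Poisson kernel $P_r(x-z)$ of the half-space $\R^{p+1}_+$. Since $P_r*|\cdot|^{1-p}=(|\cdot|^2+r^2)^{(1-p)/2}$ and $\eta<1$, we obtain
\[
\int\Big(|x-z|^{1-p}-\big(|x-z|^2+r^2\big)^{(1-p)/2}\Big)\dd\mu^\star(z)\lesssim r^\eta .
\]
The integrand is nonnegative, and it is $\gtrsim r^{1-p}$ on $B(x,r)$. Hence $\mu^\star(B(x,r))\lesssim r^{p-1+\eta}$. Finally, any ball of positive mass is contained in a ball of twice the radius centred on $\supp\mu^\star$.
\end{proof}

For planar tomography with independent views and exponentially correlated noise, the reconstruction therefore has dimension $3/2$, and its peaks at resolution $r$ have height $r^{-1/2+o(1)}$. This holds for every bounded object and every positive noise level.

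\appendix
\section{Proofs of the auxiliary lemmas}\label{appA}

\subsection{Proof of Lemma~\ref{potential}}
Testing $\mu$ against a cut-off function equal to $1$ on $K$ gives the mass bound. Let $G>0$ be the Bessel kernel, defined by $\hat G=\langle\omega\rangle^{-2s}$. For $\mu\in\MM_+$, we have
\[
\|\mu\|_{-s}^2=c\iint G(x-z)\dd\mu(x)\dd\mu(z).
\]
This is monotone in $\mu$, so $\HH_+$ is stable under restriction. The kernel $k$ is nonnegative and lower semicontinuous on $K\times K$. By Fatou's lemma, $U_\mu$ is lower semicontinuous.

Let $\phi_\varepsilon$ be a standard even mollifier, and let $k_\varepsilon$ be the mollification of $k$ in both variables. Since mollifications converge in $H^{-s}$,
\[
(\mu,\nu)_A=\lim_{\varepsilon\to0}\scl{\nu*\phi_\varepsilon}{N(\mu*\phi_\varepsilon)}=\lim_{\varepsilon\to0}\iint k_\varepsilon(x,z)\dd\mu(z)\dd\nu(x).
\]
If $2s>p$, the kernel is continuous and we are done.

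If $2s\leq p$, then near the origin $G$ is comparable to $|x|^{2s-p}$, or to $\log(1/|x|)$ when $2s=p$. The standard kernel estimate for operators of order $-2s$ reads $|k(x,z)|\lesssim G(x-z)$ on bounded sets. Hence
\[
|k_\varepsilon(x,z)|\lesssim(G*\phi_\varepsilon*\phi_\varepsilon)(x-z)\lesssim G(x-z),
\]
uniformly for $\varepsilon\leq1$. This bound is $\mu\otimes\nu$-integrable because $\mu+\nu\in\HH_+$. In particular, the diagonal is a null set. Off the diagonal, $k_\varepsilon\to k$, and dominated convergence applies. \qed

\subsection{Proof of Lemma~\ref{noise}}
For (i), let $\chi\in\CC_c^\infty(\Omega)$. Take a compactly supported orthonormal wavelet basis whose smoothness and number of vanishing moments exceed $\alpha+p/2$. A wavelet $\phi$ of level $j$, normalised in $L^1$, satisfies
\[
\|\chi\phi\|_{-\alpha-p/2}\lesssim\|\phi\|_{-\alpha-p/2}\lesssim2^{-j\alpha}.
\]
By~\eqref{N}, the $O(2^{jp})$ nonzero coefficients $\scl{\chi\phi}{W}$ of level $j$ have variance $O(2^{-2j\alpha})$. By the Borel--Cantelli lemma, their maximum modulus is almost surely $O(\sqrt j\,2^{-j\alpha})$. The wavelet characterisation of H\"older spaces~\cite[Chapter~6]{Meyer} then gives $\chi W\in\CC^\eta$ for all $\eta<\alpha$. Countably many functions $\chi$ exhaust $\Omega$.

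For (ii), the lower bound in~\eqref{N} gives
\[
|\scl{u}{h}|\lesssim\|h\|_{\alpha+p/2}\big(\E\scl{u}{W}^2\big)^{1/2},\qquad u\in\MM .
\]
By the Riesz representation theorem, there is a unique $g_h$ in the $L^2$ closure of $\{\scl{u}{W}:u\in\MM\}$ such that $\E[g_h\scl{u}{W}]=\scl{u}{h}$ for all $u\in\MM$. It is Gaussian, linear in $h$, and has the stated variance bound. Thus $h_{|K}$ lies in the Cameron--Martin space of $W$, and~\eqref{CM} is the Cameron--Martin formula~\cite[Section~2.4]{Bogachev}. \qed

\end{document}
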